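# Forward-Backward MDPs Reduce to Standard MDPs with Θ(log log T) Bits of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward-backward Markov decision process (FB-MDP) has two states driven by the same actions, one of which evolves backward in time. The model was introduced on the premise that it cannot be written as a standard MDP. This work determines how far it is from being one. Every FB-MDP with $n$ backward states and horizon $T$ is $\varepsilon$-equivalent, for all policies at once, to a standard MDP whose state carries

$$O\big(n\log(1/\varepsilon)+n^2\log\log T\big)$$

additional bits. No mixing assumption is needed. Both terms are optimal for $T\ge 2^{n^2}$, and the dependence on the horizon is exponentially smaller than that of discretization. The reduction rests on a new randomized data structure that follows an adaptively chosen product of stochastic matrices. As a consequence, for fixed $n$ and $\varepsilon$, globally near-Pareto-optimal policies can be computed in time almost linear in $T$ and learned from $O(\log^2 T)$ episodes. If the forward dynamics may depend on the backward state, then $\Omega(n\log(T/\varepsilon))$ bits become necessary.

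## 1 Introduction

Reinforcement learning (RL) relies on a state that summarizes the past. Amidzadeh & Di Francesco (2025) studied problems that also have a state determined by the future, such as the delay that a pending request is going to experience. They called the resulting model an FB-MDP. They argued that it is not a standard MDP, because reversing time makes the backward state depend on actions that have not been chosen yet. Their algorithm, FB-MOAC, approaches Pareto-stationary points among policies that see only the forward state.

The failure of time reversal does not exclude other reductions. In fact, any finite-horizon problem becomes an MDP once the whole history is stored. The question is therefore quantitative: *how much must be added to the forward state to make an FB-MDP Markovian?* The answer determines which policies are needed, and whether the guarantees available for MDPs carry over.

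A direct argument gives a sufficient statistic in $[0,1]^n$. Rounding errors in this statistic add up over time, so discretizing it multiplies the number of states by about $(T/\varepsilon)^n$. We show that the optimal factor is only polylogarithmic in $T$. The contributions are as follows.

- We characterize the memory needed to approach the Pareto front of an FB-MDP. It is $\Theta(n\log(1/\varepsilon)+n^2\log\log T)$ bits for $T\ge2^{n^2}$ (Section 3).
- We construct a data structure that attains this bound, even against a controller that sees its random choices. It yields a reduction to standard MDPs, together with planning and learning algorithms that have global guarantees (Section 4).
- We prove the matching lower bound. We also show that the dependence on $T$ becomes exponentially worse when the forward dynamics reads the backward state, which is the extension left open by Amidzadeh & Di Francesco (2025) (Section 5).

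**Notation**: $\log$ has base two, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the maximum norm. Stochastic matrices are row-stochastic, and inequalities between vectors or matrices are entrywise. We write $a=b\pm e$ for $|a-b|\le e$. Throughout, $T\ge4$ and $0<\varepsilon,\delta\le1/2$. The *stochastic rounding* $\mathrm{SR}(v)$ of a real number $v$ is the random element of $\{\lfloor v\rfloor,\lceil v\rceil\}$ with mean $v$, drawn with fresh randomness.

## 2 Background

This section gives two examples and then reviews the closest results.

### 2.1 Motivating Examples

**Waiting times.** Suppose that the transmission in slot $t$ fails with a probability controlled by the action $a_t$. Let $y_t$ be the number of consecutive failures after slot $t$, truncated at $n-1$. Then $y_{t-1}=0$ if transmission $t$ succeeds, and $y_{t-1}=\min\{y_t+1,n-1\}$ otherwise. Any penalty on the truncated delay is thus a reward on a backward chain with $n$ states.

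**A controller that exploits rounding.** One might try to prevent errors from adding up by rounding each coordinate without bias to a coarse grid. However, a controller can copy a coordinate, move the copy slightly up and then back down, and keep whichever version has the larger estimate. Repetition drives the estimate up while the true value barely moves. An optimal policy of the rounded model will use such opportunities. A reduction must therefore be accurate against every policy, including those that observe the rounding.

### 2.2 Related Work

**Hidden states and finite memory.** The statistic in Lemma 3.2 obeys the $\alpha$-vector recursion of Smallwood & Sondik (1973), here running forward in time. With one forward state, an FB-MDP is a time-reversed blind MDP, for which exact planning is NP-complete (Papadimitriou & Tsitsiklis, 1987; see also Bovy et al., 2026). Grid methods (Lovejoy, 1991) cost a power of $T$ whose exponent grows with $n$. Short-memory policies are available under filter stability or observability (Kara & Yüksel, 2022; Golowich et al., 2022). Kutay et al. (2026) bound the loss of finite-state controllers in discounted partially observable MDPs through instance-dependent quantities. In contrast, our bounds hold for all kernels and depend only on $n$, $T$ and $\varepsilon$.

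**Approximate counting.** The counter of Morris (1978) uses $O(\log\log T)$ bits, and it remains accurate against an adversary that sees its state (Ajtai et al., 2022). Streaming products of scalar probabilities, with multiplicative error, are studied by Lohrey et al. (2025). Theorem 4.4 extends robust approximate counting to products of stochastic matrices, where copying and cancellation occur. To our knowledge, no bound sublogarithmic in $T$ was known for this problem.

**The coin problem.** Brody & Verbin (2010) and Steinberger (2013) showed that bounded-width branching programs are only polylogarithmically sensitive to the bias of a coin. Lemma 4.3 transfers this fact to Markov chains. We include a version of their argument to make the dependence on $n$ explicit. Our lower bound uses amplification by read-once formulas, as in Valiant (1984) and Amano (2009). Logarithmic memory lower bounds for inference from weak observations were proved by Braverman et al. (2020, 2021). Theorem 5.2 is in the same spirit.

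**Reward-free RL.** Our learner follows the explore-or-stop principle of Kearns & Singh (2002), in the reward-free setting of Jin et al. (2020). For standard MDPs, episode counts polylogarithmic in the horizon were obtained by Zhang et al. (2021).

## 3 Memory in Multi-Objective FB-MDPs

This section defines the model and states the main result.

### 3.1 Model and Pareto Optimality

An FB-MDP has finite sets $\mathcal S$, $\mathcal Y$ and $\mathcal A$ of forward states, backward states and actions, with $|\mathcal Y|=n$. The states $s_1$ and $y_T$ are given.

In the forward pass, a policy $\pi$ chooses $a_t$ from the history $(s_1,a_1,\dots,s_t)$, possibly at random, and $s_{t+1}\sim P_f(\cdot|s_t,a_t)$. In the backward pass, $y_{t-1}\sim P_b(\cdot|y_t,a_t)$ for $t=T,\dots,2$.

The reward vectors $\boldsymbol r^f$ and $\boldsymbol r^b$ have entries in $[0,1]$, and $\boldsymbol r^b$ has $q$ components. For a discount factor $\gamma\in[0,1]$, put $H_t=\sum_{i=0}^{t-1}\gamma^i$. The normalized return is

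$$\boldsymbol J(\pi)=[\boldsymbol J^f,\boldsymbol J^b]=\frac1{H_T}\,\mathbb E^\pi\sum_{t=1}^T\big[\gamma^{t-1}\boldsymbol r^f(s_t,a_t),\ \gamma^{T-t}\boldsymbol r^b(y_t,a_t)\big].$$

This is the finite-state model of Amidzadeh & Di Francesco (2025), scaled so that returns lie in $[0,1]$. The Pareto front consists of the maximal achievable vectors $\boldsymbol J(\pi)$.

**Definition 3.1.** A policy has *$m$ memory states* if it draws $(a_t,z_t)$ from a distribution that depends only on $(t,s_t,z_{t-1})$, where $z_t\in[m]$ and $z_0$ is fixed. Let $\mathsf{mem}(n,T,\varepsilon)$ be the least value of $\log m$ with the following property. In every FB-MDP with $n$ backward states, horizon $T$, and one reward in each direction, every policy $\pi$ is matched by a policy $\pi'$ with $m$ memory states, in the sense that $\boldsymbol J(\pi')\ge\boldsymbol J(\pi)-\varepsilon\boldsymbol 1$.

Memory thus means the information carried from one step to the next, beyond the time and the forward state.

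### 3.2 Characterizing the Memory of an Optimal Solution

Each backward return can be computed by a forward recursion. Let $P_a$ be the matrix with entries $P_a(y,y')=P_b(y'|y,a)$.

**Lemma 3.2.** *For a component $r$ of $\boldsymbol r^b$, define $\lambda_0=0$ and*

$$\lambda_t=\tfrac1{H_t}\,r(\cdot,a_t)+\big(1-\tfrac1{H_t}\big)P_{a_t}\lambda_{t-1}.\tag{1}$$

*The corresponding return of any policy $\pi$ is $\mathbb E^\pi\lambda_T(y_T)$.*

*Proof.* Condition on the forward pass. Since $H_t-1=\gamma H_{t-1}$, induction shows that $H_t\lambda_t(y)$ is the expectation of $\sum_{i\le t}\gamma^{t-i}r(y_i,a_i)$ for the backward chain started at $y_t=y$. ∎

Append two constant coordinates, equal to $0$ and $1$. Then (1) becomes $\lambda_t=Q_t\lambda_{t-1}$, where $Q_t$ is a stochastic matrix of order $n+2$ determined by $(t,a_t)$. The main theorem determines how well this statistic can be compressed. Write

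$$\mathsf B(n,T,\varepsilon)=n\log\frac1\varepsilon+\min\{n^2\log\log T,\ n\log T\}.$$

> **Theorem 3.3.** *There are absolute constants $c,C>0$ such that, for $n\ge16$, $T\ge64$ and $\varepsilon\le10^{-9}$,*
> $$c\Big(n\log\frac1\varepsilon+n^2\log\Big(1+\frac{\log T}n\Big)\Big)\le\mathsf{mem}(n,T,\varepsilon)\le C\,\mathsf B(n,T,\varepsilon).$$
> *In particular, if $T\ge2^{n^2}$, then*
> $$\mathsf{mem}(n,T,\varepsilon)=\Theta\big(n\log(1/\varepsilon)+n^2\log\log T\big).$$

The upper bound follows from Theorem 4.5, and the lower bound is Theorem 5.1. They also match for $T\le2^n$, and they are always within a factor $O(\log\log T)$ of each other.

**Remark 3.4 (Relation to standard MDPs).** The lower bound excludes an exact reduction whose state overhead depends only on $(n,T)$. It also excludes an approximate one whose overhead depends only on $(n,\varepsilon)$. The policies optimized by FB-MOAC have $m=1$, so even the best of them can miss the Pareto front by a constant.

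## 4 From FB-MDPs to Standard MDPs

The reduction has three steps: (i) we build registers whose errors are small relative to their movements; (ii) we interpret these errors as relative perturbations of transition probabilities; and (iii) we bound the effect of such perturbations over the whole horizon.

### 4.1 The Register Algorithm

Let $R$ be a set of $k$ registers, all initially zero. Let $R_0=R\cup\{0\}$, where register $0$ always holds zero. An *instruction* $(i,j,d)\in R\times R_0\times\mathbb Z$ asks to set register $i$ to the value of register $j$ plus $d$. After $t$ instructions, the state of the data structure determines a *readout* $x_t\in\mathbb Z^{R_0}$.

**Definition 4.1.** A vector $\mu$ is *$\eta$-close* to $x$ if

$$|(\mu-x)(p)-(\mu-x)(p')|\le\eta\,|x(p)-x(p')|\qquad\text{for all }p,p'\in R_0.$$

A run with instructions $(i_t,j_t,d_t)$ is *$\eta$-faithful* if there are real vectors $\mu_t$, called a *shadow*, such that $\mu_0=0$ and, for all $t$:

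- **(F1)** $\mu_t$ is $\eta$-close to $x_t$;
- **(F2)** $\mu_t(i_t)=\mu_{t-1}(j_t)+d_t\pm\eta|d_t|$, and $\mu_t(p)=\mu_{t-1}(p)$ for $p\ne i_t$.

The shadow is used only in the analysis and may depend on the entire run.

The structure is recursive, and level $0$ stores nothing. A level with register set $R$ stores:

- a *guest* $g\in R$ and a *host* $h\in R_0\setminus\{g\}$;
- a unit $u\in\{1,2,4,\dots\}$ and an integer offset counter $c$;
- an integer activity counter $C(i)$ for each $i\in R$;
- a lower level with register set $R\setminus\{g\}$.

Its readout is that of the lower level, extended by $x(g)=x(h)+uc$. Initially $h=0$, $u=1$ and all counters vanish. Let

$$\rho(i)=\min_{p\in R_0\setminus\{i\}}|x(i)-x(p)|.$$

For a top level with $k$ registers, at most $N$ instructions, accuracy $\eta\le1$ and failure probability $\delta$, all levels use

$$\theta=2^{-14k}\eta,\qquad\Lambda=\lceil\ln(4k^2N/\delta)\rceil,\qquad\Gamma=2\Lambda/\theta^2.$$

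---

**Algorithm 1.** One level processes $(i,j,d)$. The readout $x$ is taken before the instruction, and instructions $(i,i,0)$ are ignored.

**Step 1: Classification.** Suppose that $j=i$. Define the *activity* $\alpha=|d|/\rho(i)\in(0,\infty]$. If $\alpha\le1/60$, add $\mathrm{SR}(240\Lambda\alpha)$ to $C(i)$, and call the instruction *minor* if the result is at most $4\Lambda$. All other instructions, including those with $j\neq i$, are *major*.

**Step 2: Minor instruction.**
1. If $i=g$, add $\mathrm{SR}(d/u)$ to $c$. Otherwise send $(i,i,d)$ to the lower level.
2. If $i=h$, add $\mathrm{SR}(-d/u)$ to $c$.

**Step 3: Major instruction.**
1. Put $v=x(j)+d$. Choose $h'\in R_0\setminus\{i\}$ with $x(h')$ nearest to $v$, and put $b=v-x(h')$.
2. If $i\ne g$, send $(i,h,uc)$ to the lower level, and then rename $i$ as $g$ in all lower levels.
3. Set $g\leftarrow i$ and $h\leftarrow h'$. Let $u\ge1$ be the least power of two with $|b|\le\Gamma u$, and let $c$ be $b/u$ rounded toward zero. Reset this level's activity counters.

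---

In words, a register becomes the guest when it is overwritten or when it has moved a constant fraction of the distance to its nearest neighbor. That movement pays for storing it anew with limited precision.

### 4.2 Accuracy Analysis

Inputs are called *adaptive* if each may depend on all earlier inputs and random choices.

**Proposition 4.2.** *For any adaptive sequence of at most $N$ instructions, the following holds with probability at least $1-\delta$. The run is $\eta$-faithful. Moreover, if $\sum_t|d_t|\le M$ with $M\geq4$, then all states visited belong to a set that depends only on $(k,N,M,\eta,\delta)$ and whose cardinality has logarithm*

$$O\big(k\log(1/\eta)+k^2\log\log(kNM/\delta)\big).$$

*Proof.* See Appendix A. ∎

**Lemma 4.3.** *Let $Q_t,Q'_t$ be stochastic matrices of order $n$ with $|Q'_t-Q_t|\le\zeta Q_t$, where $0<\zeta\le1/2$. Put $K=(2\log T+3)^{n-1}$. For all $\lambda_0\in[0,1]^n$,*

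$$\|Q'_T\cdots Q'_1\lambda_0-Q_T\cdots Q_1\lambda_0\|\le2\zeta K.$$

*Proof.* See Appendix B.1. ∎

> **Theorem 4.4.** *For every $\lambda_0\in[0,1]^n$, there is a randomized algorithm that reads adaptive stochastic matrices $Q_1,\dots,Q_T$ of order $n$ and keeps $O(\mathsf B(n,T,\varepsilon))$ bits between steps. Its final state determines a vector $\hat\lambda\in[0,1]^n$ such that, with probability at least $1-\varepsilon$,*
> $$\|\hat\lambda-Q_T\cdots Q_1\lambda_0\|\le\varepsilon.$$

*Proof (sketch).* Write each new coordinate as the nearest old coordinate plus an offset, and execute these assignments with Algorithm 1. The error of the shadow in one coordinate is then a small multiple of the mean deviation of the values being averaged. It can therefore be absorbed by a small relative change in that row of $Q_t$, and Lemma 4.3 applies. The full proof is in Appendix B.2. ∎

> **Theorem 4.5.** *For every FB-MDP there are a set $\mathcal Z$ with $\log|\mathcal Z|=O(q\,\mathsf B(n,T,\varepsilon))$, an initial state $z_0$, kernels $z_t\sim Z_t(\cdot|z_{t-1},a_t)$, and a terminal reward $\hat{\boldsymbol r}:\mathcal Z\to[0,1]^q$ such that*
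> $$\|\boldsymbol J^b(\pi)-\mathbb E^\pi\hat{\boldsymbol r}(z_T)\|\le\varepsilon$$
> *for every policy $\pi$, including those that observe $z_0,\dots,z_{t-1}$ at time $t$. Moreover, every achievable return is within $2\varepsilon$ of the return of a policy with $|\mathcal Z|$ memory states.*

*Proof.* For each backward reward, apply Theorem 4.4 with accuracy $\varepsilon/2$ to the matrices of order $n+2$ given by (1). Let $\hat{\boldsymbol r}$ collect the estimates of $\lambda_T(y_T)$. Lemma 3.2 gives the first claim.

The pairs $(s_t,z_{t-1})$ form a standard finite-horizon MDP. In such an MDP, every policy has the same state-action marginals as some randomized Markov policy (Puterman, 1994, Theorem 5.5.1). The latter has $|\mathcal Z|$ memory states and the same forward return. Applying the first claim to both policies completes the proof. ∎

### 4.3 Computing and Learning the Pareto Front

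We now treat the number of objectives as a constant. Policies can be mixed, so the achievable returns form a convex set. Every Pareto-optimal return therefore maximizes a weighted sum with nonnegative weights.

**Corollary 4.6.** *For any nonnegative weights summing to one, a policy whose weighted return is within $\varepsilon$ of the global optimum can be computed with*

$$T\,|\mathcal S|^2|\mathcal A|\;\varepsilon^{-O(n)}(\log T)^{O(n^2)}$$

*arithmetic operations.*

*Proof.* Use backward induction in the MDP of Theorem 4.5, with accuracy $\varepsilon/2$. One step executes $O(n)$ instructions on $O(n)$ levels, with at most two stochastic roundings per instruction and level. Its $2^{O(n^2)}$ outcomes can be enumerated. ∎

**Remark 4.7 (Complexity).** Separating the cases $\log T\ge n^4$ and $\log T<n^4$ gives $(\log T)^{O(n^2)}\le T^{o(1)}+n^{O(n^2)}$. Thus the exponent of $T$ tends to one, whereas for a grid it grows linearly with $n$. This applies to blind MDPs as well.

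Suppose next that $P_f$ and $P_b$ are unknown. As in FB-MOAC, each episode reveals both trajectories.

> **Theorem 4.8.** *There is an algorithm that uses*
> $$O\Big(\frac{(|\mathcal S|+n)^2|\mathcal A|}{\varepsilon^3}\log^2\frac{(|\mathcal S|+n)|\mathcal A|T}{\varepsilon\delta}\Big)$$
> *episodes, with one planning call of the cost in Corollary 4.6 per episode. With probability at least $1-\delta$, it outputs a model in which the return of every policy, for every reward function, is within $\varepsilon$ of its true value.*

*Proof.* See Appendix C. ∎

Planning in this model gives an $O(\varepsilon)$-optimal policy for every preference, without further interaction.

## 5 Lower Bounds

### 5.1 Action-Coupled Dynamics

**Theorem 5.1.** *For $n\ge16$, $T\ge64$ and $\varepsilon\le10^{-9}$,*

$$\mathsf{mem}(n,T,\varepsilon)=\Omega\Big(n\log\frac1\varepsilon+n^2\log\Big(1+\frac{\log T}n\Big)\Big).$$

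*Proof (sketch).* The agent repeatedly has to remember $\Theta(n)$ numbers in order to select the better of two coins. With $m$ memory states, its probability of heads is too small by about $m^{-\Theta(1/n)}$. The backward chain feeds the coins into a formula of depth $\Theta(n)$. For large $T$, this multiplies the deficit by $(\log T/n)^{\Theta(n)}$. The full proof is in Appendix D. ∎

### 5.2 State-Coupled Dynamics

Now allow forward kernels $P_f(\cdot|s_t,y_t,a_t)$. It suffices to consider backward chains that ignore the actions. The process is then well defined, because the backward trajectory can be sampled first.

**Theorem 5.2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $n\ge6$, $T\ge12$ and $\varepsilon\le\varepsilon_0$, some process of this kind requires $\Omega(n\log(T/\varepsilon))$ bits of memory for $\varepsilon$-optimality.*

*Proof.* See Appendix D.4. ∎

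## 6 Conclusion and Limitations

For fixed $n$ and small fixed $\varepsilon$, a backward state costs $\Theta(\log\log T)$ bits of policy memory. Once these bits are added, an FB-MDP can be solved and learned with global guarantees. The saving is lost when the backward state influences what the agent observes.

The results concern finite backward state spaces, and the constants have not been optimized for practical use. The hard instances have forward state and action spaces that grow with the parameters. For $2^n<T<2^{n^2}$, a gap of at most $O(\log\log T)$ remains between the two bounds.

## References

- M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.
- K. Amano. Bounds on the size of small depth circuits for approximating majority. *ICALP*, 2009.
- M. Amidzadeh and M. Di Francesco. FB-MOAC: A reinforcement learning algorithm for forward-backward Markov decision processes. *TMLR*, 2025. arXiv:2611.00130.
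- E. M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.
- M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
- M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.
- J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
- N. Golowich, A. Moitra, and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 23, 2022.
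- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.
- E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.
- M. Lohrey, L. Rische, L. Seelbach Benkner, and J. Xochitemol. Streaming algorithms for products of probabilities. arXiv:2504.16507, 2025.
- W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39, 1991.
- R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21, 1978.
- C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12, 1987.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21, 1973.
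- J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.
- L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.
- Z. Zhang, S. S. Du, and X. Ji. Near optimal reward-free reinforcement learning. *ICML*, 2021.

## A Proof of Proposition 4.2

### A.1 The Good Event

The error $X=\mathrm{SR}(a)-a$ has mean zero, absolute value at most one, and variance at most $|a|$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\mathbb Ee^{\pm\kappa X}\le e^{\kappa^2|a|}$ for $0<\kappa\le1$.

Consider adaptive arguments $a_1,a_2,\dots$, with rounding errors $X_1,X_2,\dots$. By the maximal inequality for nonnegative supermartingales, except with probability $2e^{-\Lambda}$,

$$\Big|\sum_{s\le t}X_s\Big|\le\kappa\sum_{s\le t}|a_s|+\Lambda/\kappa\qquad\text{for all }t.\tag{2}$$

Apply this to every counter, from each of the $N$ possible starting times until its next reset. Use $\kappa=1/2$ for activity counters and $\kappa=\theta$ for offset counters. There are at most $k(k+1)$ counters at any time, so all these inequalities hold with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

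Fix a level, and index time by the instructions it does not ignore. An *epoch* begins at time $0$ or just after a major instruction, and it ends just before the next major instruction. Each epoch has a fixed guest $g$, host $h$ and number $b$, with $b=0$ in the first epoch.

For total activity $\Sigma$, an activity counter lies between $120\Lambda\Sigma-2\Lambda$ and $360\Lambda\Sigma+2\Lambda$, by (2). Hence:

- **(G1)** The minor instructions on any one register in an epoch have total activity at most $1/20$.
- **(G2)** If a major instruction has $j=i$, then its activity, plus that of the minor instructions on $i$ in the preceding epoch, is at least $1/180$.

Suppose that the lower level is $\omega$-faithful, where $\theta\le\omega\le10^{-3}$. We show that this level is $2^{14}\omega$-faithful. Level $0$ is trivially $\theta$-faithful, so induction then proves $\eta$-faithfulness at the top.

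### A.2 A Preliminary Shadow

Let $\nu_t$ be the shadow of the lower level at time $t$, under the current register names. In an epoch beginning at $t_0$, extend it to the guest by

$$\nu_t(g)=\nu_{t_0}(h)+b+\sum_{t_0<s\le t,\ i_s=g}d_s.$$

Put $e_t=\nu_t-x_t$ and $D_t(p,p')=|\nu_t(p)-\nu_t(p')|$. We prove the following by induction on $t$:

- **(I1)** $|e_t(g)-e_t(h)|\le3\omega|b|$;
- **(I2)** $|x_t(g)-x_t(h)|\le2|b|$ and $\rho_t(g)\ge|b|/3$;
- **(I3)** $0.8\,D_{t_0}\le D_t\le1.25\,D_{t_0}$.

For $p\ne g$, (I1), the first part of (I2) and (F1) for the lower level give

$$|e_t(g)-e_t(p)|\le5\omega|b|+\omega|x_t(g)-x_t(p)|.\tag{3}$$

With the second part of (I2), this shows that $\nu_t$ is $16\omega$-close to $x_t$.

*Beginning of an epoch.* We first show that

$$D_{t_0}(g,p)\ge|b|/2\qquad\text{for all }p\ne g.\tag{4}$$

This is trivial for $t_0=0$. Otherwise let $\bar g,\bar h,\bar b$ belong to the preceding epoch. Define its *jump* by $\bar J=\nu_{t_0}(\bar g)-\nu_{t_0-1}(\bar g)$ if $\bar g\ne g$, and by $\bar J=0$ otherwise. In the first case, (F2) for the instruction sent down gives $\bar J=e_{t_0-1}(\bar h)-e_{t_0-1}(\bar g)\pm2\omega|\bar b|$. Thus

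$$|\bar J|\le5\omega|\bar b|.\tag{5}$$

Add $\bar J$ to coordinate $\bar g$ of $\nu_{t_0-1}$. The resulting vector agrees with $\nu_{t_0}$ outside $g$. By (I2), it is $31\omega$-close to $x=x_{t_0-1}$. With $v$ as in Step 3, we obtain

$$\nu_{t_0}(g)-\nu_{t_0}(p)=v-x(p)\pm31\omega|x(h)-x(p)|.$$

The choice of $h$ gives $|v-x(p)|\ge|b|$, and hence $|x(h)-x(p)|\le2|v-x(p)|$. This proves (4).

*Proof of (I3).* A minor instruction at time $s\le t$ moves only $\nu(i_s)$, and by at most $(1+\omega)\alpha_s\rho_{s-1}(i_s)$. By closeness at time $s-1$, this is at most $2\alpha_sD_{s-1}(i_s,p)$ for every $p\ne i_s$. By (G1), each distance therefore changes within the epoch by a factor between $1-0.2$ and $e^{0.2}<1.25$.

*Proof of (I1).* By (G1) and (I2) at earlier times, the minor instructions on $g$ and $h$ have $\sum|d_s|\le|b|/5$. Let $o$ equal $b$, plus the offsets applied to $g$, minus those applied to $h$. Then $\nu_t(g)-\nu_t(h)=o\pm\omega|b|/5$.

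If $u=1$, then $uc=o$. Otherwise $u<2|b|/\Gamma=\theta^2|b|/\Lambda$, and (2) gives

$$|uc-o|\le u+\theta|b|/5+u\Lambda/\theta\le2.2\,\theta|b|.$$

Since $x_t(g)-x_t(h)=uc$, (I1) follows.

*Proof of (I2).* We have $D_{t_0}(g,h)=|b|$, so (I1) and (I3) give the first part. Therefore (3) holds at time $t$. Combining it with (I3) and (4) gives

$$0.4|b|\le(1+\omega)|x_t(g)-x_t(p)|+5\omega|b|,$$

which implies the second part. The induction is complete.

By (I3) and closeness, the values of $\rho(p)$ at any two times of one epoch are within a factor of two of each other.

### A.3 Repairing the Shadow

The sequence $\nu$ can violate (F2) only at major instructions. We make two corrections.

First, throughout each epoch, add that epoch's jump $J$ to the coordinate of its guest. The last epoch has $J=0$. Call the result $\nu'$. By (5) and (I2), $\nu'_t$ is $31\omega$-close to $x_t$. Minor instructions still satisfy (F2) with constant $\omega$. Unwritten registers now never move, and $\nu'_0=0$.

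It remains to consider the written register at a major instruction $(g,j,d)$, which opens an epoch at time $t_0$. With $e'=\nu'-x$, its defect is

$$\Delta:=\nu'_{t_0}(g)-\nu'_{t_0-1}(j)-d=J+e'_{t_0-1}(h)-e'_{t_0-1}(j).$$

Since $|x_{t_0-1}(h)-x_{t_0-1}(j)|\le|b|+|d|$, we have $|\Delta|\le36\omega(|b|+|d|)$.

Assign a budget $W$ to this instruction as follows.

- If $j\ne g$, let $W=|d|$. Register $j$ was a candidate host, so $|b|\le W$.
- If $j=g$, let $W$ be $|d|$ plus the sum of $|d_s|$ over the minor instructions on $g$ in the preceding epoch. By (G2) and the factor-two bound, $W\ge\rho_{t_0-1}(g)/360$. Also $|b|\le\rho_{t_0-1}(g)+|d|$.

In both cases,

$$|b|\le361W,\qquad|\Delta|\le13032\,\omega W.\tag{6}$$

In the first case, this already gives (F2). In the second case we spread the defect over the preceding epoch. At each time $t$ of that epoch, add $\Delta W_t/W$ to coordinate $g$, where $W_t$ is the part of $W$ accrued by time $t$. Let $\mu$ be the resulting sequence.

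These corrections vanish at the beginning of every epoch, so they do not interfere with each other. The defect of the major instruction becomes $\Delta|d|/W$. Each minor instruction on $g$ acquires an additional error $\Delta|d_s|/W$. By (6), (F2) holds with constant $13033\,\omega$.

Finally, (G1) and the factor-two bound give $W_t\le\rho_t(g)/10$. Hence (F1) holds with constant $(31+1304)\omega$. Both constants are less than $2^{14}\omega$.

### A.4 Counting States

The budgets $W$ use disjoint sets of instructions. A minor instruction sends down at most its own offset. A major instruction sends down an offset of size at most $2|\bar b|$. By (6), the total size of the offsets grows by a factor of at most $723$ per level.

Thus $|b|\le2^{10k}M$ at every level, and $u$ takes $O(k+\log M)$ values. Between instructions, $|c|\le2\Gamma$ by (I2), and activity counters are at most $4\Lambda$. One level therefore needs

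$$O\big(\log(k+\log M)+\log\Gamma+k\log(4\Lambda)\big)$$

bits, including the names of its guest and host. Since $\log\Gamma=O(k+\log(1/\eta)+\log\Lambda)$, summing over the $k$ levels proves the proposition. ∎

## B Tracking Products of Stochastic Matrices

### B.1 Proof of Lemma 4.3

A *program* of width $n$ has layers $V_0,\dots,V_{T'}$ of size $n$, where $T'\le T$ and smaller layers are padded. It has a start vertex in $V_0$, maps $f_t^\pm:V_{t-1}\to V_t$, and outputs in $[0,1]$ on the last layer. Following the maps selected by $\xi\in\{\pm1\}^{T'}$ defines a function $F(\xi)$. Let $I_n$ be the supremum of $\sum_t|\mathbb E[\xi_tF(\xi)]|$ over these programs, for uniform $\xi$. Each summand is at most $1/2$.

We first show that $I_n\le K$, using the collision argument of Brody & Verbin (2010) and the interleaving of Steinberger (2013).

Totally order each layer consistently with the expected output from its vertices. At each vertex, exchange the outgoing edges if necessary so that $f^+_t\ge f^-_t$. This preserves the law of the path and all expected outputs. Moreover, $\mathbb E[\xi_tF]$ is half the mean difference between the expected outputs at the two successors, so its absolute value cannot decrease.

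Steps with $f_t^+=f_t^-$ contribute zero. Call the other steps *active*. At an active step, one of the two maps is not surjective, because two bijections with $f^+_t\ge f^-_t$ coincide.

Let $n\ge2$ and $L=\lceil2\log T\rceil+1$. Number the active steps consecutively and divide them into $L$ classes by their residue modulo $L$. Fix a class, and condition on all bits outside it. There are $L-1$ active steps between consecutive steps of the class. Except with probability $T2^{-(L-1)}\le1/T$, each such gap contains a selected map that is not surjective.

On this event, at most $n-1$ vertices are reachable just before each step of the class. Averaging over the last bit of the class leaves a program of width $n-1$. The class therefore contributes at most

$$I_{n-1}+\frac12+\frac1T\cdot\frac T2.$$

Hence $I_n\le L(I_{n-1}+1)$. As $I_1=0$, we get $I_n\le(L+1)^{n-1}\le K$.

For $\sigma\in[0,1]$, now put

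$$Q^\sigma_t=Q_t+\sigma(Q'_t-Q_t),\qquad Q_t^\pm=Q_t^\sigma\pm\frac{Q'_t-Q_t}{2\zeta}.$$

The two matrices $Q_t^+$ and $Q_t^-$ are stochastic, since $Q_t^\sigma\ge Q_t/2$. Draw independent random maps $f_t^+$ and $f_t^-$ with these transition matrices. Fix $y$, and let $F(\xi)=\lambda_0(f_1^{\xi_1}\circ\dots\circ f_T^{\xi_T}(y))$. The product rule gives

$$\frac{d}{d\sigma}(Q_T^\sigma\cdots Q_1^\sigma\lambda_0)(y)=2\zeta\sum_t\mathbb E[\xi_tF(\xi)].$$

For fixed maps, $F$ is computed by a program of width $n$. The derivative is therefore at most $2\zeta K$ in absolute value. Integrating over $\sigma$ proves the lemma. ∎

### B.2 Proof of Theorem 4.4

Stochastic matrices do not increase the maximum norm. Rounding down to multiples of $\varepsilon/(T+1)$ at every step therefore solves the problem with $O(n\log(T/\varepsilon))$ bits. It remains to achieve $O(n\log(1/\varepsilon)+n^2\log\log T)$ bits when $n<\log T$ and $\varepsilon>1/T$.

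*Algorithm.* Use Algorithm 1 with two alternating banks of $n$ registers, and with

$$N=n(T+1),\qquad\delta=\varepsilon,\qquad\eta=\frac{\varepsilon}{64K},\qquad U=\Big\lceil\frac{4(T+1)}\varepsilon\Big\rceil.$$

At the start of the first step, load one bank with the instructions $(y,0,\lfloor U\lambda_0(y)\rfloor)$.

On receiving $Q_t$, let $x$ be the readout of the current bank. For each $y$, choose $j$ with $x(j)$ nearest to $(Q_tx)(y)$, and let $d$ be $(Q_tx)(y)-x(j)$ rounded toward zero. After computing all these pairs, set each register $y$ of the other bank to its register $j$ of the current bank plus its offset $d$. Then exchange the roles of the banks.

The output is the final readout divided by $U$ and clipped to $[0,1]^n$.

*One step.* Assume the event of Proposition 4.2. Let $\mu$ be the shadow of the current bank before step $t$, and $\mu^+$ the shadow of the other bank after it. The shadow of the current bank does not change during the step.

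Fix $y$, and let $Y,Y'$ be independent with law $Q_t(y,\cdot)$. Put $V_x=\mathbb E|x(Y)-\mathbb Ex(Y)|$, and define $V_\mu$ in the same way. The choice of $j$ gives $|\mathbb Ex(Y)-x(j)|\le V_x$. Hence $|d|\le V_x$ and $\mathbb E|x(Y)-x(j)|\le2V_x$. By (F2) and (F1),

$$\mu^+(y)=\mu(j)+d\pm\eta V_x,\qquad\mathbb E\mu(Y)=\mu(j)+\mathbb Ex(Y)-x(j)\pm2\eta V_x.$$

Also $V_x\le\mathbb E|x(Y)-x(Y')|\le2V_\mu/(1-\eta)$. Therefore

$$\mu^+(y)=\mathbb E\mu(Y)+\kappa V_\mu\pm1\qquad\text{for some }|\kappa|\le7\eta.$$

Let $\sigma(y')$ be the sign of $\mu(y')-\mathbb E\mu(Y)$, and define

$$Q'_t(y,y')=Q_t(y,y')\big(1+\kappa(\sigma(y')-\mathbb E\sigma(Y))\big).$$

Then $Q'_t$ is stochastic and $|Q'_t-Q_t|\le14\eta Q_t$. The covariance of $\sigma(Y)$ and $\mu(Y)$ equals $V_\mu$, so $\|\mu^+-Q'_t\mu\|\le1$.

*All steps.* Write $\mu^{(t)}$ and $x^{(t)}$ for the shadow and the readout of the current bank after $t$ steps. Including the loading error,

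$$\|\mu^{(t)}-UQ'_t\cdots Q'_1\lambda_0\|\le\eta U+t+1.$$

Thus $\|\mu^{(t)}\|\le2U$. Comparison with register $0$ in (F1) gives $\|x^{(t)}\|\le3U$ and $\|x^{(t)}-\mu^{(t)}\|\le3\eta U$. Lemma 4.3 is deterministic, so it applies to the realized matrices. The output error is at most

$$3\eta+\eta+\frac{T+1}U+28\eta K\le\varepsilon.$$

All offsets have size at most $6U$, so we may take $M=6UN$ in Proposition 4.2. Replace every state outside the set given there by a single absorbing failure state. This changes nothing on the good event. Since $\log K=O(n\log\log T)$, the number of bits is $O(n\log(1/\varepsilon)+n^2\log\log T)$. ∎

## C Proof of Theorem 4.8

We prove accuracy $11\varepsilon$, which suffices after rescaling. A *pair* is an element of the disjoint union of $\mathcal S\times\mathcal A$ and $\mathcal Y\times\mathcal A$. Put $D=|\mathcal S|+n$, so that there are $X=D|\mathcal A|$ pairs. For an episode budget $E$, let

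$$\iota=(D+1)\ln(ET+1)+\ln(2X/\delta),\qquad\kappa=\varepsilon^2/\iota.$$

Let $N(x)$ count the transitions observed from pair $x$, and let $\hat P_x$ be their empirical law, chosen arbitrarily if $N(x)=0$.

The empirical law of $N$ independent samples on at most $D$ points satisfies $\mathbb P(\mathrm{KL}(\hat P\|P)>v)\le(N+1)^De^{-Nv}$ (Cover & Thomas, 2006, Theorem 11.2.1). We may draw each pair's successive transitions in advance. A union bound then shows that, with probability at least $1-\delta/2$, we have $\mathrm{KL}(\hat P_x\|P_x)\le\iota/N(x)$ for all pairs throughout the run. Assume this event.

*Comparing the models.* Give a transition from $x$ the cost $1/N(x)$, using the counts at the start of the episode and $1/0=\infty$. Let $c$ be the total cost of a trajectory. Generate the forward transitions and then the backward ones, stopping just before a transition that would take the cost above $\kappa$.

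For any policy, the chain rule bounds the divergence between the stopped empirical and true laws by $\iota\kappa=\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon$. Both the event $\{c>\kappa\}$ and the variable $\xi=\min\{1,c/\kappa\}$ are determined by the stopped trajectory.

*Algorithm.* Let $\psi=1-e^{-c/\kappa}$. Add an absorbing state to the empirical backward chain. At time $t$ the chain enters it with probability $1-e^{-c_t/\kappa}$, where $c_t$ is the cost of the forward and backward transitions made from time $t$. Given the forward pass, the expectation of $\psi$ is the absorption probability. It is an entry of a product of stochastic matrices of order $n+1$, determined by $(t,s_t,a_t)$.

As in Theorem 4.5, Theorem 4.4 gives a standard MDP that approximates the empirical expectation $\hat{\mathbb E}^\pi\psi$ within $\varepsilon$ for all $\pi$. Solve this MDP. If its value is at most $5\varepsilon$, output the empirical model. Otherwise run its optimal policy for one episode, update the counts and repeat, for at most $E$ episodes.

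*Correctness.* When the stopping test succeeds, every policy has $\hat{\mathbb E}^\pi\psi\le6\varepsilon$, and hence $\hat{\mathbb P}^\pi(c>\kappa)\le10\varepsilon$. Coupling the stopped trajectories shows that the full laws are within $11\varepsilon$ in total variation. The same bound holds for all normalized returns.

*Termination.* Every executed policy has $\hat{\mathbb E}\xi\ge\hat{\mathbb E}\psi\ge4\varepsilon$, so its true expectation satisfies $\mathbb E\xi\ge3\varepsilon$. Consider $\Phi=\sum_x\ln(1+N(x))$, which is at most $X\ln(1+ET)$. An episode with $v_x$ visits to each pair $x$ increases $\Phi$ by at least

$$\ln\Big(1+\sum_x\frac{v_x}{1+N(x)}\Big)\ge\ln(1+\kappa\xi/2)\ge\kappa\xi/4.$$

By the Azuma–Hoeffding inequality, the sum of the variables $\xi$ falls below the sum of their conditional means by more than $\varepsilon E$ with probability at most $e^{-2\varepsilon^2E}$. Outside this event, running all $E$ episodes would give $\Phi\ge\varepsilon\kappa E/2$.

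Take $E=\lceil CXD\varepsilon^{-3}\ln^2(XT/(\varepsilon\delta))\rceil$ with a large absolute constant $C$. Then $e^{-2\varepsilon^2E}\le\delta/2$ and $\varepsilon\kappa E/2>X\ln(1+ET)$. The stopping test therefore succeeds within the budget. ∎

## D Proofs of the Lower Bounds

### D.1 A Memory Test

An agent sees a uniform $u\in[0,1]^k$ and retains one of $m$ memory states. It then sees an independent uniform pair $(i,\vartheta)\in[k]\times[0,1]$ and selects either $u_i$ or $\vartheta$. Let $X$ be the selected number. With unlimited memory, the agent attains $\mathbb EX=2/3$.

**Lemma D.1.** *With $m$ memory states, $\mathbb EX\le\frac23-\frac1{400}m^{-2/k}$.*

*Proof.* Let $\hat u$ be the conditional mean of $u$ given the memory. Then

$$\mathbb EX\le\mathbb E\max\{\hat u_i,\vartheta\}=\frac12+\frac{\mathbb E\|\hat u\|_2^2}{2k}=\frac23-\frac{\mathbb E\|u-\hat u\|_2^2}{2k}.$$

A Euclidean ball of radius $r$ has volume at most $(5r/\sqrt k)^k$. For $r=\sqrt k\,m^{-1/k}/10$, the balls around the at most $m$ values of $\hat u$ have total volume at most $1/2$. Thus $\mathbb E\|u-\hat u\|_2^2\ge r^2/2$. ∎

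To keep all spaces finite, round $u$ and $\vartheta$ down to multiples of $1/G$. The lemma remains valid, and the unrestricted value tends to $2/3$ as $G\to\infty$.

We also use the following standard fact. Suppose that each bit in a sequence equals one with conditional probability at most $p$, given the past. A sequential coupling places these bits below independent Bernoulli($p$) bits. The expectation of an increasing function is therefore at most its value for the independent bits.

### D.2 An Amplifier

For an integer $w\ge12$, consider an OR of $2^w$ disjoint ANDs of $w$ bits. On independent Bernoulli($p$) inputs, it accepts with probability

$$f(p)=1-(1-p^w)^{2^w}.$$

Since $f(1/3)\le(2/3)^w<1/3$ and $f(1/2)\ge1-1/e$, there is a fixed point $p_*\in(1/3,1/2)$.

For $0\le\Delta\le p_*$, we have $(p_*-\Delta)^w\le p_*^we^{-2w\Delta}$. The function $a\mapsto1-(1-a)^{2^w}$ is concave, and its derivative at $p_*^w$ is at least $2^w(1-p_*)$. Also $2^wp_*^w\ge p_*$. Consequently,

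$$p_*-f(p_*-\Delta)\ge p_*(1-p_*)(1-e^{-2w\Delta})\ge\tfrac16\min\{1,w\Delta\}.$$

Compose the formula with itself $d$ times. This gives a monotone read-once formula $F$ of depth $2d$ with at most $4^{wd}$ leaves. Its acceptance probability satisfies

$$f^{\circ d}(p_*)=p_*,\qquad f^{\circ d}(p_*-\Delta)\le p_*-\min\{\tfrac16,(w/6)^d\Delta\}.\tag{7}$$

Evaluate $F$ from left to right, skipping each subtree once its value is irrelevant. A leaf and its value determine either the result or a *pointer* to the next leaf to be read.

After the first $j-1\ge1$ leaves have been passed, any pending pointer is the first leaf after a proper subtree that contains leaf $j-1$. There are at most $2d$ such subtrees. Hence $2d+1$ states suffice to encode the possible pointers at each position, with an encoding that depends on $j$.

### D.3 Proof of Theorem 5.1

Put $\ell=\log T$, $k=\lfloor n/4\rfloor$ and $d=\lfloor\min\{n/4,\ell/48\}\rfloor$. Let $w=\lfloor\ell/(4d)\rfloor$ if $d\ge1$, and $w=12$ otherwise. Then $w\ge12$, and $F$ has at most $\sqrt T$ leaves. Take $\gamma=1$.

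*Forward dynamics.* The forward state records the time and the data currently displayed. There are three phases.

1. In the first $T_1$ steps, the only legal action is `collect`.
2. Next comes a block of two steps for each leaf $j$, in decreasing order of $j$. The first step displays a fresh $u$, and the only legal action is $(j,u)$. The second displays only a fresh $(i,\vartheta)$, and the legal actions are $(j,i)$ and $(j,\vartheta)$. These three kinds of action carry distinct labels.
3. In the last $T_0=\lceil T/3\rceil$ steps, the only legal action is `start`.

Since $T\ge64$, the first phase has length $T_1\ge T/3$. A legal action earns forward reward one. An illegal action earns zero and leads to an absorbing state with zero reward.

*Backward dynamics.* The states are `wait`, two absorbing states `accept` and `reject`, $k$ query states, and $2d+1$ pointer states. Their number is $k+2d+4\le n$. Set $y_T=$ `wait` and $\kappa=3p_*/2\in(1/2,3/4)$.

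- Under `start`, the state `wait` becomes the pointer to leaf $1$ with probability $1/T$, and nothing else changes. Under every other action, `wait` becomes `reject`.
- Under $(j,\vartheta)$, the pointer to $j$ tosses a coin of bias $\kappa\vartheta$ and advances the evaluation of $F$.
- Under $(j,i)$, the pointer to $j$ becomes query state $i$.
- Under $(j,u)$, query state $i$ tosses a coin of bias $\kappa u_i$ and advances the evaluation from leaf $j$.

Other pointers keep their targets and are re-encoded using the index $j$ in the action. Unused cases lead to `reject`. The backward reward is one for the pair (`accept`, `collect`) and zero otherwise.

*Illegal actions do not help.* Suppose that the first illegal action occurs at time $\tau$. The forward return is then $(\tau-1)/T$. The action sequence ends with at most $T-\tau+1$ consecutive `start` actions, so the conditional backward return is at most $(T-\tau+1)/T$. The two returns sum to at most one.

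Legal play always gives a sum of at least one. Replacing illegal actions by fixed legal ones therefore does not decrease $J^f+J^b$, and it needs no additional memory.

*Legal policies.* Attach to every block a coin of bias $\kappa X$, where $X$ is the number selected there, whether or not the backward chain reads it. Then

$$J^f+J^b=1+\beta\,\mathbb P(F\text{ accepts}),\qquad\beta=\frac{T_1}T\big(1-(1-1/T)^{T_0}\big)\ge\frac1{11}.$$

For large $G$, the policy that always selects the larger number makes $F$ accept with probability at least $p_*-\varepsilon$. A policy that matches it within $\varepsilon$ in both objectives must, after being made legal, have acceptance probability at least $p_*-23\varepsilon$.

Suppose that this policy has $m$ memory states. Given everything before a block, Lemma D.1 bounds the probability of heads in that block by $p_*-\Delta$, where $\Delta=m^{-2/k}/800$. The coupling in Appendix D.1 and (7) give $(w/6)^d\Delta\le23\varepsilon$. As $\varepsilon\le10^{-9}$,

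$$\log m\ge\frac k2\Big(d\log\frac w6+\frac12\log\frac1\varepsilon\Big).$$

It remains to compare the bracket with $n\log(1+\ell/n)$, which is at most $2\ell$.

- If $\ell\ge12n$, then $d=\lfloor n/4\rfloor$ and $w\ge\lfloor\ell/n\rfloor\ge12$. Hence $d\log(w/6)=\Omega(n\log(1+\ell/n))$.
- If $48\le\ell<12n$, then $d\log(w/6)\ge\ell/96$.
- If $\ell<48$, then $n\log(1+\ell/n)=O(1)$, which is absorbed by $\log(1/\varepsilon)$.

The theorem follows in each case. ∎

### D.4 Proof of Theorem 5.2

Let $k=\lfloor n/6\rfloor$, $N=\lfloor T/6\rfloor$ and $\gamma=1$. The backward state consists of the time modulo three and a pair $(i,b)\in[k]\times\{0,1\}$. The pair is redrawn uniformly between blocks of three steps. The forward state records the time, the data currently displayed, and a score.

Each of the first $N$ blocks has three forward transitions.

1. The first ignores the action and displays $u$. Coordinate $u_i$ has density $2v$ on $[0,1]$ if $b=1$, and density $2(1-v)$ if $b=0$. The other coordinates are independent and uniform.
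2. The second ignores the action and replaces $u$ by $(i,\vartheta)$, where $\vartheta$ is uniform.
3. The third adds to the score either $b$ or a coin of bias $\vartheta$, as selected by the action.

The vector $u$ is uniform and independent of $i$, and $\mathbb P(b=1\mid u,i)=u_i$. Each block is therefore the test of Appendix D.1, and we discretize it in the same way. After these blocks, the reward is one per step if the score is at least $\tau=\lceil2N/3\rceil$. All other rewards vanish.

Let $\Psi(p)=\mathbb P(\mathrm{Bin}(N,p)\ge\tau)$. With unlimited memory, the probability of reaching the threshold tends to $\Psi(2/3)$ as $G\to\infty$. With $m$ memory states, it is at most $\Psi(2/3-m^{-2/k}/400)$.

For $0\le2/3-p\le1/(6\sqrt N)$, Stirling's formula gives

$$\Psi'(p)=N\,\mathbb P(\mathrm{Bin}(N-1,p)=\tau-1)=\Omega(\sqrt N).$$

The reward phase lasts at least $T/2$ steps. For large $G$, $\varepsilon$-optimality therefore requires $\min\{1,\sqrt N\,m^{-2/k}\}=O(\varepsilon)$. For sufficiently small $\varepsilon_0$, this gives $\log m=\Omega(n\log(T/\varepsilon))$. ∎
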